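\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Classical Solutions for Optimal Stopping Problems]
{Classical Solutions for Optimal Stopping Problems of L\'evy and Feller Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

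\begin{abstract}
For a Feller process with bounded continuous rewards, the value function of discounted optimal stopping is a viscosity solution of the Hamilton-Jacobi-Bellman equation. We ask when it is a classical solution, that is, when it belongs to the domain of the generator. For L\'evy processes on $\R^d$ we give an answer with no assumption on the characteristics: the infinite horizon value function is classical for all bounded smooth rewards with bounded derivatives if and only if no one-dimensional projection of the process creeps. For a symmetric process, therefore, the only obstruction is a Gaussian part. When no projection creeps, an explicit integral identity holds at every free boundary point. The proof uses an inequality of Alt-Caffarelli-Friedman type, which we establish for every L\'evy process by a combinatorial argument. We also treat Feller processes with locally comparable jump kernels whose rate of leaving a small ball is controlled by the rate of long jumps. For these, the value function is classical for every bounded continuous running reward and every terminal reward in the domain of the generator.
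\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a Markov process with generator $\A$. The problem of stopping $X$ optimally, with running reward $f$, terminal reward $g$ and discount rate $a>0$, leads to the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
\min(aV-\A V-f,\;V-g)=0 ;
\end{equation}
see \cite{PeS}. Already for Brownian motion with smooth rewards, $\A V$ typically jumps across the boundary of the stopping region, so a weak notion of solution is needed. For Feller processes, Palczewski and Stettner \cite{PaS} showed that the value function is a viscosity solution. Dai and Menoukeu-Pamen \cite{DM} proved uniqueness by enclosing the value function between classical subsolutions and supersolutions, where \emph{classical} means belonging to the domain of the generator. Their work leaves open for which processes the value function is itself classical, and for which processes viscosity solutions cannot be avoided.

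Jumps can remove the singularity. For the fractional Laplacian and smooth data, $\A V$ is continuous by the results of Silvestre \cite{Si} and of Caffarelli, Salsa and Silvestre \cite{CSS}. This regularity theory has been extended to kernels comparable to that of the fractional Laplacian \cite{CRS,RW2}, to critical drifts and non-symmetric kernels \cite{FR,FRS}, and to stable operators with singular kernels \cite{RW1}. Within these classes, much finer estimates are known than those we seek. However, the operators are non-degenerate and have a fixed order, and the proofs rely on scaling. For operators that are not stable-like, H\"older and Lipschitz continuity of $V$ were obtained in \cite{DPP}. On the probabilistic side, Alili and Kyprianou \cite{AK} showed that smooth fit for the perpetual American put is decided by a path property, namely regularity of $0$ for a half-line. We know of no corresponding characterization of classical solvability, even on the real line.

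We show that the deciding path property is \emph{creeping}: crossing a level continuously with positive probability. Our main result, Theorem \ref{thm:main}, implies the following.

\medskip
\noindent\emph{Let $X$ be any L\'evy process on $\R^d$. The value function is a classical solution of \eqref{eq:hjb} for all $f\in\C_b^2$ and $g\in\C_b^4$ if and only if there is no $\theta\in\R^d$ such that $\theta\cdot X$ creeps upward.}
\medskip

\noindent No symmetry, ellipticity, scaling or absolute continuity is assumed. By the work of Millar \cite{Mi} and Vigon \cite{Vi}, the condition can be read off from the characteristics of $X$. When it holds, every point $x$ of the free boundary, singular or not, satisfies
\[
f(x)+\A g(x)-ag(x)+\int (V-g)(x+z)\,\nu(\mathrm dz)=0,
\]
where $\nu$ is the L\'evy measure. In words, the cost of waiting for an instant is exactly paid for by the jumps into the continuation region.

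The difficulty is that a pure jump process can look like a Brownian motion or a drift over long ranges of scales, in directions that vary with the scale. No Harnack inequality is available. Our substitute is Theorem \ref{thm:acf}, a bound on the product of the averages of two nonnegative subsolutions with disjoint supports. It plays the part that the monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF} plays for the Laplacian, and, as in \cite{Ca}, we apply it to directional derivatives of the solution. It holds for every L\'evy process. Its proof adapts the rearrangement of increments that underlies the Sparre Andersen identity (see \cite[Section XII.8]{Fe} and \cite{Be}) from two half-lines to two arbitrary disjoint sets.

Without translation invariance we give a sufficient condition, Assumption \ref{ass:jump}, under which $V$ is classical for \emph{every} bounded continuous $f$ and every $g$ in the domain of the generator (Theorem \ref{thm:feller}). It covers stable-like processes of variable order with merely continuous jump intensities.

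Section \ref{sec:prelim} fixes the setting. Section \ref{sec:feller} reduces classical solvability to the boundary identity and treats Feller processes. Section \ref{sec:levy} states the characterization for L\'evy processes and proves sufficiency. Section \ref{sec:appl} contains applications. Necessity follows from the explicit solution in Section \ref{sec:explicit}.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Preliminaries}
Let $(\sE,\rho)$ be a locally compact separable metric space, with open balls $B(x,r)$ and closed balls $\bar B(x,r)$. We write $\C_b$ for the bounded continuous functions and $\|\cdot\|$ for the supremum norm. On $\R^d$, $\C_b^k$ consists of the functions whose derivatives of order at most $k$ are in $\C_b$. A function $F$ is \emph{semiconvex} if $F+c|x|^2$ is convex for some constant $c$. A bounded semiconvex function is Lipschitz.

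Let $X$ be a conservative c\`adl\`ag Feller process on $\sE$, with semigroup $(P_t)$ and resolvent $(R_a)$. Since the rewards need not vanish at infinity, we let the generator act on $\C_b$.

\begin{definition}
A function $w\in\C_b$ belongs to $D(\A)$ if there is $h\in\C_b$ with $P_tw-w=\int_0^tP_sh\dd s$ for all $t\ge0$. In that case we set $\A w:=h$.
\end{definition}

For such $w$ we have $(P_tw-w)/t\to\A w$ pointwise, Dynkin's formula holds, and $w=R_a(aw-\A w)$.

A L\'evy process on $\R^d$ starts at $0$ under $\Pb$. We write $\nu$ for its L\'evy measure and define $\psi$ by $\E e^{i\xi\cdot X_t}=e^{-t\psi(\xi)}$. We use the following standard facts; see \cite{Sa}. We have $\C_b^2\subset D(\A)$ and $\A(\C_b^4)\subset\C_b^2$. Also $\operatorname{Re}\psi\ge0$ and
\begin{equation}\label{eq:subadd}
|\psi(n\xi)|\le n^2|\psi(\xi)|\qquad(n\in\mathbb N).
\end{equation}
As $t\downarrow0$, $X_t/\sqrt t\to0$ in probability if there is no Gaussian part, and $X_t/t\to0$ in probability if $X$ has bounded variation and zero drift.

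\begin{definition}
A real L\'evy process $Y$ \emph{creeps upward} if $\Pb(T_y<\infty,\,Y_{T_y}=y)>0$ for some $y>0$, where $T_y=\inf\{t;\,Y_t>y\}$. It \emph{creeps downward} if $-Y$ creeps upward.
\end{definition}

The next theorem is due to Millar \cite{Mi} and Vigon \cite{Vi}; see also \cite[Chapter 7]{Ky}.

\begin{theorem}\label{thm:vigon}
A real L\'evy process $Y$ with L\'evy measure $\Pi$ creeps upward if and only if its ascending ladder height process has positive drift. This happens exactly in the following cases:
\begin{enumerate}
\item $Y$ has a Gaussian part;
\item $Y$ has bounded variation and positive drift;
\item $Y$ has unbounded variation, no Gaussian part, and
\[
\int_0^1\frac{x\,\Pi((x,\infty))}{k(x)}\dd x<\infty,\qquad k(x):=\int_0^x\!\!\int_y^1\Pi((-1,-v))\dd v\dd y .
\]
\end{enumerate}
It creeps in both directions if and only if it has a Gaussian part.
\end{theorem}

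We need the test in the following form.

\begin{lemma}\label{lem:test}
Let $Y$ have unbounded variation and no Gaussian part, and set
\[
K(r):=\int_{|y|<1}\min(r^2y^2,r|y|)\,\Pi(\mathrm dy),\qquad r>0 .
\]
If $\int_{(0,1)}K(1/y)^{-1}\,\Pi(\mathrm dy)<\infty$, then $Y$ creeps upward.
\end{lemma}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

\subsection{Problem formulation}
The value function is
\[
V(x):=\sup_\tau\E^x\Big[\int_0^\tau e^{-as}f(X_s)\dd s+e^{-a\tau}g(X_\tau)\Big],
\]
where $\tau$ ranges over all stopping times and the last term is zero on $\{\tau=\infty\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}\leavevmode
\begin{enumerate}
\item $a>0$, $f\in\C_b$ and $g\in D(\A)$.
\item $X$ has a \emph{jump kernel} $N(x,\mathrm dy)$ with $N(x,\{x\})=0$. This means that whenever $h\in\C_b$ vanishes on an open set, $Nh(x):=\int h(y)N(x,\mathrm dy)$ is finite and continuous on that set, and $P_sh(x)/s\to Nh(x)$ there as $s\downarrow0$.
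\end{enumerate}
\end{assumption}

Every L\'evy process satisfies (2) with $Nh(x)=\int h(x+z)\nu(\mathrm dz)$; see \cite[Corollary 8.9]{Sa}. Applying (2) to $(h-1/n)^+$ and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:fatou}
Nh(x)\le\liminf_{s\downarrow0}P_sh(x)/s\qquad\text{if }h\in\C_b,\ h\ge0,\ h(x)=0 .
\end{equation}

By Dynkin's formula, $V=g+u$, where
\[
u(x)=u_F(x):=\sup_\tau\E^x\int_0^\tau e^{-as}F(X_s)\dd s,\qquad F:=f+\A g-ag .
\]
We call $F$ the \emph{effective reward}. Clearly $0\le u\le\|F\|/a$. The \emph{stopping region} is $S:=\{u=0\}$, and its topological boundary $\partial S$ is the \emph{free boundary}. It is known that $u$ is continuous \cite[Theorem 5.3]{DM}. Moreover,
\[
Z_t:=\int_0^te^{-ar}F(X_r)\dd r+e^{-at}u(X_t)
\]
is a supermartingale, and a martingale when stopped at the first entry time $\tau^*$ of $S$; see \cite[Chapter I]{PeS}.

\begin{lemma}\label{lem:basic}
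We have $\|P_su-u\|\le2\|F\|s$ and
\[
\limsup_{s\downarrow0}\frac{P_su(x)-u(x)}{s}\le au(x)-F(x)\qquad(x\in\sE).
\]
If $u(x)>0$, the limit exists and equality holds.
\end{lemma}
\begin{proof}
On $\{\tau^*\le s\}$ we have $u(X_{\tau^*})=0$, and so $Z_{\tau^*}-Z_s\le s\|F\|$. Therefore
\[
0\le u(x)-\int_0^se^{-ar}P_rF(x)\dd r-e^{-as}P_su(x)\le s\|F\|\,\Pb^x(\tau^*\le s).
\]
All the assertions follow, since $\tau^*>0$ almost surely when $u(x)>0$.
\end{proof}

\begin{definition}[{cf.\ \cite[Definition 4.4]{DM}}]
$V$ is \emph{classical} if $V\in D(\A)$ and \eqref{eq:hjb} holds at every point.
\end{definition}

By Lemma \ref{lem:basic}, $V$ is classical if and only if $u\in D(\A)$.

\section{Classical solutions for Feller processes}\label{sec:feller}

We first show that it suffices to verify one identity on the free boundary.

\begin{proposition}\label{prop:criterion}
We have $F+Nu\le0$ on $S$. Suppose that
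\begin{equation}\label{eq:fit}
F(x)+Nu(x)=0
\end{equation}
for every $x\in\partial S$. Then $V$ is classical, and $\A V=\A g+N(V-g)$ on $S$.
\end{proposition}

The next assumption is of the kind used in \cite{BKK} for boundary Harnack inequalities. Its second part says that the rate of leaving a small ball is controlled by the rate of jumping well beyond it.

\begin{assumption}\label{ass:jump}
Every point has a relatively compact open neighbourhood $O$, and constants $c\ge1$ and $q,r_0>0$, with the following properties.
\begin{enumerate}
\item For $x,y\in O$, we have $N(y,\mathrm dz)\le c\big(1+\rho(x,y)/\rho(y,z)\big)^qN(x,\mathrm dz)$ on $O\setminus\{x,y\}$.
\item For $x\in O$ and $0<r\le r_0$ there is $\varphi_{x,r}\in D(\A)$, with values in $[0,1]$, equal to $1$ near $x$ and to $0$ outside $B(x,r)$, such that
\[
-\A\varphi_{x,r}(y)\le c\big(1+N(y,\sE\setminus B(y,8r))\big)\qquad\text{for }y\in\bar B(x,r).
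\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:feller}
Under Assumptions \ref{ass:basic} and \ref{ass:jump}, identity \eqref{eq:fit} holds on $\partial S$ and $V$ is classical.
\end{theorem}

\subsection{Proof of Proposition \ref{prop:criterion}}
For $x\in S$, \eqref{eq:fatou} and Lemma \ref{lem:basic} give
\begin{equation}\label{eq:squeeze}
Nu(x)\le\liminf_{s\downarrow0}P_su(x)/s\le\limsup_{s\downarrow0}P_su(x)/s\le-F(x).
\end{equation}
This proves the first assertion. Now assume \eqref{eq:fit} on $\partial S$. Put $h=Nu$ on $S$ and $h=au-F$ elsewhere. Then $(P_su-u)/s\to h$ pointwise. This follows from Lemma \ref{lem:basic} outside $S$, from Assumption \ref{ass:basic}(2) in the interior of $S$, and from \eqref{eq:squeeze} on $\partial S$.

The function $h$ is bounded, and it is continuous off $\partial S$. Let $x\to x_0\in\partial S$. Along $\sE\setminus S$ we have $h(x)\to-F(x_0)=h(x_0)$. Along $S$ we have $N(u-1/n)^+(x)\le h(x)\le-F(x)$. Both bounds are continuous at $x_0$, and $N(u-1/n)^+(x_0)\uparrow Nu(x_0)=-F(x_0)$. Hence $h\in\C_b$.

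Finally, $s\mapsto P_su(x)$ is Lipschitz, and by bounded convergence its right derivative is $P_sh(x)$. Thus $u\in D(\A)$ and $\A u=h$. \qed

\subsection{Proof of Theorem \ref{thm:feller}}
We use the following test for stopping. It does not require Assumption \ref{ass:jump}.

\begin{lemma}\label{lem:bump}
Let $D$ be compact and let $\varphi\in D(\A)$ satisfy $0\le\varphi\le\ind_D$. Let $t>0$ and suppose that
\[
u<t\quad\text{and}\quad F+N(u-t)^+-t\A\varphi<0\qquad\text{on }D.
\]
Then $u=0$ on $\{\varphi=1\}$.
\end{lemma}
\begin{proof}
Otherwise $m:=\max_D(u+t\varphi)>t$, and the maximum is attained at some $y$ with $u(y)>0$. On all of $\sE$ we have $u+t\varphi-m\le(u-t)^+$. The left side vanishes at $y$ and the right side vanishes near $y$. Apply $P_s$ at $y$, divide by $s$ and use Lemma \ref{lem:basic}. This gives $au(y)-F(y)+t\A\varphi(y)\le N(u-t)^+(y)$, contrary to the hypothesis.
\end{proof}

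\begin{proof}[Proof of Theorem \ref{thm:feller}]
Suppose that $x_0\in\partial S$ and $\varepsilon:=-F(x_0)-Nu(x_0)>0$. Take $O,c,q$ for $x_0$; the constants $c_1,c_2$ below depend only on $c$ and $q$. Write $B_r=\bar B(x_0,r)$ and $m_r=\max_{B_r}u$, so that $0<m_r\to0$ as $r\downarrow0$.

Choose $\delta$ with $B_\delta\subset O$ and put $\eta=\int_{B_\delta}u(z)N(x_0,\mathrm dz)$. Then $\eta\to0$ as $\delta\downarrow0$. Let $\chi$ be continuous with $\ind_{B_{\delta/2}}\le\chi\le\ind_{B_\delta}$. For all small $r$,
\begin{equation}\label{eq:far}
u\le\varepsilon\quad\text{and}\quad F+N((1-\chi)u)\le-\varepsilon/2\qquad\text{on }B_{2r}.
\end{equation}

\textbf{Step 1.} We estimate $m_r$, selecting a point as in the proof of the Harnack inequality in \cite{CS}. Let $\kappa=1/(2c)$ and define $\theta\in(0,1)$ by $(1-\theta)^{-q}=1+\kappa$. Let $x$ maximize $u(x)(2r-\rho(x,x_0))^q$ over $B_{2r}$. Put $t=u(x)$ and $s=\theta(2r-\rho(x,x_0))/4\le r/2$. Then
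\begin{equation}\label{eq:pick}
u\le(1+\kappa)t\ \text{ on }\bar B(x,4s),\qquad m_r\le t\,(4s/\theta r)^q .
\end{equation}
Let $\varphi=\varphi_{x,s}$, and let $u+\kappa t\varphi$ attain its maximum $m$ over $\bar B(x,s)$ at $y$. Then $y\in B_{2r}$, $m\ge(1+\kappa)t$ and $u(y)>0$. By \eqref{eq:pick}, $u+\kappa t\varphi\le m$ on $\bar B(y,3s)$.

Take a continuous $\zeta$ with values in $[0,1]$, equal to $0$ on $B(y,2s)$ and to $1$ outside $B(y,3s)$. Then $u+\kappa t\varphi-m\le\zeta(u-m)$ on $\sE$. As in Lemma \ref{lem:bump}, we obtain
\[
-F(y)+\kappa t\A\varphi(y)\le N(\zeta u)(y)-tN\zeta(y).
\]
We have $\kappa\A\varphi(y)\ge-\frac12(1+N\zeta(y))$. Hence, by \eqref{eq:far} and Assumption \ref{ass:jump}(1),
\[
\tfrac12\,tN\zeta(y)\le N(\zeta\chi u)(y)\le c\,(2r/s)^q\eta .
\]
Together with \eqref{eq:pick}, this gives $m_rN\zeta(y)\le c_1\eta$.

\textbf{Step 2.} We apply Lemma \ref{lem:bump} with $D=B_{r/2}$, the function $\varphi_{x_0,r/2}$ and the level $2m_r$. Let $y'\in D$. If $\rho(y',z)\ge4r$, then $\rho(y,z)\ge3r/2\ge3s$, and so $\zeta(z)=1$. Therefore
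\[
N(y',\sE\setminus B(y',4r))\le c2^qN\zeta(y)+N(1-\chi)(y').
\]
By Step 1, $-2m_r\A\varphi_{x_0,r/2}\le c_2\eta+o(1)$ on $D$ as $r\downarrow0$. Since $(u-2m_r)^+$ vanishes on $B_r$, \eqref{eq:far} and Assumption \ref{ass:jump}(1) also give
\[
F+N(u-2m_r)^+\le-\varepsilon/2+c2^q\eta\qquad\text{on }D.
\]
Choose first $\delta$ and then $r$ small. Lemma \ref{lem:bump} shows that $u=0$ near $x_0$, contradicting $x_0\in\partial S$. Proposition \ref{prop:criterion} completes the proof.
\end{proof}

\section{Classical solutions for L\'evy processes}\label{sec:levy}

In this section $X$ is a L\'evy process on $\R^d$, and Assumption \ref{ass:jump} is not made.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $X$ be any L\'evy process on $\R^d$ and let $a>0$. The following are equivalent.
\begin{enumerate}
\item There is no $\theta\in\R^d$ such that $\theta\cdot X$ creeps upward.
\item $V$ is classical whenever $f\in\C_b$, $g\in D(\A)$ and $f+\A g-ag$ is semiconvex. In particular, it is classical for all $f\in\C_b^2$ and $g\in\C_b^4$.
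\item $V$ is classical whenever $f\in\C_b^\infty$ and $g=0$.
\end{enumerate}
If these conditions hold and $f,g$ are as in \textup{(2)}, then \eqref{eq:fit} holds at every point of $\partial S$.
\end{theorem}

At a given boundary point, only one projection matters. Let $F$ be bounded and semiconvex, and consider the Gittins index (see \cite{KM})
\[
G(x):=\sup_{\tau:\ \Pb(\tau>0)>0}\ \frac{\E\int_0^\tau e^{-as}F(x+X_s)\dd s}{\E\int_0^\tau e^{-as}\dd s}.
\]
For every constant $t$,
\begin{equation}\label{eq:index}
u_{F+t}(x)=0\quad\text{if and only if}\quad G(x)\le-t .
\end{equation}
Both $u$ and $G$ are suprema of integrals of translates of $F$ against measures of bounded mass. Hence there is $C_0\ge1$, depending only on $F$ and $a$, such that $u+C_0|x|^2$ and $G+C_0|x|^2$ are convex. In particular $G$ is continuous, and so $G=0$ on $\partial S$. For each $x_0\in\partial S$ there is therefore a vector $p$, possibly zero, with
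\begin{equation}\label{eq:normal}
G(x)\ge p\cdot(x-x_0)-C_0|x-x_0|^2\qquad(x\in\R^d).
\end{equation}

\begin{theorem}\label{thm:point}
Suppose that $X$ has no Gaussian part and that $F$ is bounded and semiconvex. Let $x_0\in\partial S$ and let $p$ satisfy \eqref{eq:normal}. If $p\cdot X$ creeps neither upward nor downward, then \eqref{eq:fit} holds at $x_0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (1), $X$ has no Gaussian part by Theorem \ref{thm:vigon}. Theorem \ref{thm:point} and Proposition \ref{prop:criterion} then give (2) and the last assertion. Clearly (2) implies (3). Proposition \ref{prop:explicit} shows that (3) implies (1).
\end{proof}

The main tool for Theorem \ref{thm:point} is the following inequality.

\begin{theorem}\label{thm:acf}
Let $X$ be any L\'evy process. Let $v_1,v_2\ge0$ be bounded Borel functions such that $v_1v_2=0$ and
\begin{equation}\label{eq:sub}
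v_i\le r+e^{-ar}P_rv_i\qquad(r>0,\ i=1,2).
\end{equation}
Then, for $0<s\le1/a$, $r,r'\in[0,s]$ and $x\in\R^d$,
\[
P_rv_1(x)\,P_{r'}v_2(x)\le 12\,s/a .
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:acf}}

\begin{lemma}\label{lem:comb}
Let $(W_k)$ be a random walk in $\R^d$ started at $x$, and let $A,B$ be disjoint Borel sets. Put $\alpha_k=\Pb(W_1,\dots,W_k\in A)$ and $\beta_k=\Pb(W_1,\dots,W_k\in B)$, with $\alpha_0=\beta_0=1$. Then
\[
\sum_{k=0}^n\alpha_k\beta_{n-k}\le1\qquad(n\ge0).
\]
\end{lemma}
\begin{proof}
Let $\Delta_1,\dots,\Delta_n$ be the increments, and put $\sigma(I)=x+\sum_{i\in I}\Delta_i$ for $I\subset\{1,\dots,n\}$. An \emph{$A$-list} is a possibly empty sequence of distinct indices $(i_1,\dots,i_k)$ such that $\sigma(\{i_1,\dots,i_j\})\in A$ for $1\le j\le k$. Define $B$-lists in the same way. Let $\mathcal Q$ be the random set of pairs consisting of an $A$-list and a $B$-list that together contain every index exactly once. The increments are independent and identically distributed, so
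\[
\E|\mathcal Q|=n!\sum_{k=0}^n\alpha_k\beta_{n-k}.
\]
It suffices to show that $|\mathcal Q|\le n!$ for all values of the increments.

Given a pair in $\mathcal Q$, delete the indices one at a time by the following rule. If $I\ne\emptyset$ is the set of remaining indices, delete the last entry of the $A$-list when $\sigma(I)\in A$, and the last entry of the $B$-list otherwise. The rule never selects an empty list. Indeed, if the $B$-list is empty then $\sigma(I)\in A$; if the $A$-list is empty then $\sigma(I)\in B$, and so $\sigma(I)\notin A$.

The order of deletion is a permutation of $\{1,\dots,n\}$. It determines the successive sets $I$, hence the list from which each index was deleted, and hence both lists. We have thus mapped $\mathcal Q$ injectively into the set of permutations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acf}]
Apply Lemma \ref{lem:comb} to $W_k=x+X_{ks}$, $A=\{v_1>0\}$ and $B=\{v_2>0\}$. Put $\gamma=e^{-as}$. By \eqref{eq:sub}, $v_1\le\ind_A(s+\gamma P_sv_1)$. Iterating, we obtain $P_sv_1(x)\le s\sum_{k\ge1}\gamma^{k-1}\alpha_k$. Using \eqref{eq:sub} once more,
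\[
P_rv_1(x)\le s+P_sv_1(x)\le s\gamma^{-1}\sum_{k\ge0}\gamma^k\alpha_k .
\]
The same bound holds for $P_{r'}v_2(x)$ with $\beta_k$ in place of $\alpha_k$. By the lemma, the product of the two series is at most $1/(1-\gamma)$. Finally, $s^2\gamma^{-2}/(1-\gamma)\le12s/a$ when $as\le1$.
\end{proof}

\begin{corollary}\label{cor:acf}
Let $F$ be bounded and Lipschitz with constant $L$, and suppose that $X_r$ has a density for every $r>0$. For every unit vector $e$ and $0<r,r'\le s\le1/a$,
\[
P_r(\partial_eu)^+(x)\;P_{r'}(\partial_eu)^-(x)\le12L^2s/a\qquad(x\in\R^d).
\]
\end{corollary}
\begin{proof}
Fix $h\in\R^d$ and put $v=u(\cdot+h)-u$. Let $\tau$ be the first entry time of $x+h+X$ into $S$. The supermartingale property and $u\ge0$ give
\[
u(y)\ge\E\Big[\int_0^{r\wedge\tau}e^{-at}F(y+X_t)\dd t+e^{-ar}u(y+X_r)\ind_{\{\tau>r\}}\Big]
\]
for every $y$, with equality for $y=x+h$. Subtracting, we get $v^+\le L|h|r+e^{-ar}P_rv^+$. The same holds for $v^-$ by symmetry. Apply Theorem \ref{thm:acf} to $v^\pm/(L|h|)$ with $h=\delta e$, and let $\delta\downarrow0$. Since $u$ is Lipschitz, the difference quotients converge boundedly almost everywhere.
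\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}
We may take $x_0=0$. Put
\[
w(x):=u(x)+C_0|x|^2 .
\]
This function is convex and nonnegative, and $w(0)=0$. By Proposition \ref{prop:criterion}, $Nu(0)<\infty$, so
\begin{equation}\label{eq:wint}
\int_{|z|\le1}w(z)\,\nu(\mathrm dz)<\infty .
\end{equation}
By an \emph{ellipsoid} we mean the image $\El$ of the closed unit ball under an invertible linear map. The quantity
\[
\Psi(\El):=\sup\{|\psi(\xi)|;\ |\xi\cdot x|\le1\text{ for all }x\in\El\}
\]
measures the rate at which $X$ leaves $\El$.

The proof has three steps. First, we find ellipsoids on which $w$ is of order $t$ and which the process needs much more than time $t$ to leave. Second, we show that if \eqref{eq:fit} fails, all such ellipsoids have their centres on one side of the hyperplane $p\cdot x=0$. Third, we combine the two facts into a lower bound on $w$ that contradicts \eqref{eq:wint}.

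\subsubsection*{\textbf{Step 1}} Set $C_1:=6+6\|F\|$.

\begin{lemma}\label{lem:thick}
Let $t_n>0$, $\ell_n>0$ and $z_n\in\R^d$ satisfy $t_n\to0$, $w(z_n)\le t_n$, and
\begin{equation}\label{eq:slow}
p\cdot X_{Rt_n}/\ell_n\to0\quad\text{in probability, for every }R\ge1 .
\end{equation}
Let $\eta>0$. For all large $n$ there are $c_n\in\R^d$ and an ellipsoid $\El_n$ such that
\[
c_n+\El_n\subset\{w\le C_1t_n\},\qquad|p\cdot(c_n-z_n)|\le C_1\ell_n,\qquad C_1t_n\Psi(\El_n)\le\eta .
\]
\end{lemma}
\begin{proof}
Fix $R\ge\max(1,64d^2C_1/\eta)$. We drop the index $n$ and put $s=Rt$ and $b=2\|F\|$.

To have densities, we pass to $\tilde X=X+\kappa\mathsf B$, where $\mathsf B$ is an independent Brownian motion and $\kappa=\kappa_n>0$. Denote the corresponding objects by $\tilde P$, $\tilde\psi$, $\tilde u$ and $\tilde w=\tilde u+C_0|x|^2$. The function $\tilde w$ is again convex. Both value functions may be computed in the joint filtration of $(X,\mathsf B)$, because the supermartingale property of $Z$ persists there. As $F$ is Lipschitz, it follows that $\|\tilde u-u\|=O(\kappa)$. We choose $\kappa_n$ so small that $\|\tilde u-u\|\le t$ and
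\begin{equation}\label{eq:small}
\tilde X_s/\sqrt t\to0,\qquad p\cdot\tilde X_s/\ell\to0\qquad\text{in probability.}
\end{equation}
This is possible by \eqref{eq:slow} and because $X$ has no Gaussian part.

Let $M=\tilde P_t+R^{-1}\tilde P_s$, and let $y$ minimize the continuous coercive function
\[
J(y):=M\tilde u(y)+C_0|y|^2+t\,\ell^{-2}\big(p\cdot(y-z)\big)^2 .
\]
By Lemma \ref{lem:basic}, $J(y)\le J(z)\le2\tilde w(z)+2bt\le(4+2b)t$. Hence
\begin{equation}\label{eq:ybounds}
\tilde w(y)\le(4+3b)t=(C_1-2)t,\qquad|y|^2\le C_1t,\qquad|p\cdot(y-z)|\le\sqrt{C_1}\,\ell .
\end{equation}
Let $C$ denote constants independent of $n$, and let $e$ be a unit vector. Since $\partial_eJ(y)=0$,
\[
|M\partial_e\tilde u(y)|\le C\big(\sqrt t+t|p\cdot e|/\ell\big).
\]
By Corollary \ref{cor:acf}, the smaller of the two numbers $M(\partial_e\tilde u)^\pm(y)$ is at most $C\sqrt t$. We have just bounded their difference, so
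\begin{equation}\label{eq:grad}
\E|\partial_e\tilde u(y+\tilde X_s)|\le R\,M|\partial_e\tilde u|(y)\le C\big(\sqrt t+t|p\cdot e|/\ell\big).
\end{equation}

Take an orthonormal basis with $p=|p|e_1$. By \eqref{eq:small}, for each $i$,
\[
t^{-1}\big(\sqrt t+t|p\cdot e_i|/\ell\big)|e_i\cdot\tilde X_s|\le|\tilde X_s|/\sqrt t+|p\cdot\tilde X_s|/\ell\to0
\]
in probability. By \eqref{eq:grad} and Markov's inequality, $t^{-1}\nabla\tilde u(y+\tilde X_s)\cdot\tilde X_s\to0$ in probability. Convexity gives, almost surely,
\[
\tilde w(y+\tilde X_s)-\tilde w(y)\le\nabla\tilde u(y+\tilde X_s)\cdot\tilde X_s+2C_0(y+\tilde X_s)\cdot\tilde X_s ,
\]
and the right side divided by $t$ tends to $0$ in probability. Consider the compact convex set
\[
Q:=\{x;\ w(x)\le C_1t,\ |p\cdot(x-z)|\le C_1\ell\}.
\]
By \eqref{eq:ybounds}, $y$ is an interior point of $Q$. By the preceding estimate and \eqref{eq:small}, $\Pb(y+\tilde X_s\in Q)\ge7/8$ for large $n$.

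By John's theorem there are a point $c$ and an ellipsoid $\El$ with $c+\El\subset Q\subset c+d\El$. Thus $\Pb(\tilde X_s\in2d\El)\ge7/8$. If $|\xi\cdot x|\le1/(8d)$ for all $x\in\El$, then
\[
|1-e^{-s\tilde\psi(\xi)}|\le\E\min(2,|\xi\cdot\tilde X_s|)\le\tfrac14+\tfrac28=\tfrac12 .
\]
These $\xi$ form a connected set containing $0$. On this set, $-s\tilde\psi$ is therefore the principal logarithm of $e^{-s\tilde\psi}$, and $|\tilde\psi|\le1/s$. Moreover $|\psi|\le|\tilde\psi|$, since $\tilde\psi=\psi+\kappa^2|\xi|^2/2$ and $\operatorname{Re}\psi\ge0$. By \eqref{eq:subadd}, $\Psi(\El)\le64d^2/(Rt)$, as required.
\end{proof}

\subsubsection*{\textbf{Step 2}}
We first note that there is a constant $C_2$ such that, for every $y\in\R^d$ and every subgradient $q$ of $w$ at $y$,
\begin{equation}\label{eq:bregman}
\int_{|z|\le1}\big(w(y+z)-w(y)-q\cdot z\big)\,\nu(\mathrm dz)\le C_2 .
\end{equation}
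To see this, take $\chi\in\C_c^\infty$ with values in $[0,1]$ and equal to $1$ on the closed unit ball. Put
\[
h(y+z)=\chi(z)\big(w(y+z)-w(y)-q\cdot z\big)+(1-\chi(z))\,u(y+z).
\]
Then $h\ge0$ and $h(y)=0$. The function $(h-u)(y+z)=\chi(z)\big(C_0|z|^2-u(y)-(q-2C_0y)\cdot z\big)$ is bounded in $\C_b^2$ uniformly in $y$ and $q$, because $|q-2C_0y|$ is at most the Lipschitz constant of $u$. So \eqref{eq:bregman} follows from \eqref{eq:fatou} and Lemma \ref{lem:basic}.

\begin{lemma}\label{lem:side}
Suppose that $\varepsilon:=-F(0)-Nu(0)>0$. There is $\eta>0$ with the following property. If $0<t\le\eta$, and $c\in\R^d$ and an ellipsoid $\El$ satisfy $c+\El\subset\{w\le t\}$ and $t\Psi(\El)\le\eta$, then $p\cdot c\le-t$.
\end{lemma}
\begin{proof}
By \eqref{eq:wint}, we can fix $\delta\in(0,1]$ with $\int_{|z|\le\delta}w\dd\nu\le\varepsilon/8$. Fix also $\lambda\in(0,1/2]$ with $2\lambda C_2\le\varepsilon/8$. The function
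\[
\Phi(y):=\int_{|z|\le\delta}(w(y+z)-t)^+\,\nu(\mathrm dz)
\]
is convex, and $\Phi(0)\le\varepsilon/8$. Suppose that $w(2y)\le t$, and let $q$ be a subgradient of $w$ at $y$. Then $q\cdot y\le w(2y)-w(y)\le t$, so
\[
w(y)+q\cdot z\le w(z)+q\cdot y\le w(z)+t .
\]
With \eqref{eq:bregman}, this gives $\Phi(y)\le C_2+\varepsilon/8$. By convexity, $\Phi\le\varepsilon/4$ on $\lambda\{w\le t\}$, and in particular on the compact set $D:=\lambda(c+\El)$.

For $y\in D$ we have $u(y)\le w(y)\le\lambda t$ and $|y|^2\le t$, as well as
\[
N(u-t)^+(y)\le\Phi(y)+\int_{|z|>\delta}u(y+z)\,\nu(\mathrm dz).
\]
The last integral is continuous in $y$, and at $y=0$ it is at most $Nu(0)$. So, if $\eta$ is small enough,
\begin{equation}\label{eq:strict}
F+t+N(u-t)^+\le-\varepsilon/2\qquad\text{on }D .
\end{equation}

Let $\El$ be the image of the unit ball under the linear map $T$. Fix $\varphi_0\in\C_c^\infty(B(0,1))$ with $0\le\varphi_0\le1=\varphi_0(0)$, and write $\varphi_0(x)=\int e^{i\xi\cdot x}\hat\varphi_0(\xi)\dd\xi$. Set $\varphi(x)=\varphi_0(T^{-1}(x/\lambda-c))$. Then $0\le\varphi\le\ind_D$ and, by \eqref{eq:subadd},
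\[
\|\A\varphi\|\le\int|\psi((T^{-1})^{\top}\xi/\lambda)|\,|\hat\varphi_0(\xi)|\dd\xi\le\Psi(\El)\int(1+|\xi|/\lambda)^2|\hat\varphi_0(\xi)|\dd\xi .
\]
Put $t'=t+t/a$. After decreasing $\eta$, we have $t'\|\A\varphi\|<\varepsilon/2$.

Now let $v=u_{F+t}$. Since $v\le u+t/a$, we have $v<t'$ on $D$ and $(v-t')^+\le(u-t)^+$ everywhere. By \eqref{eq:strict}, Lemma \ref{lem:bump} applies to the reward $F+t$ at the level $t'$, and gives $v(\lambda c)=0$. By \eqref{eq:index} and \eqref{eq:normal},
\[
-t\ge G(\lambda c)\ge\lambda\,p\cdot c-\lambda^2C_0|c|^2\ge\lambda\,p\cdot c-\lambda^2t .
\]
As $\lambda\le1/2$, this yields $p\cdot c\le-t$.
\end{proof}

\subsubsection*{\textbf{Step 3}}
Suppose that \eqref{eq:fit} fails at $0$. Then Lemma \ref{lem:side} applies, by Proposition \ref{prop:criterion}. Using it at the level $C_1t_n$, we see that all sequences as in Lemma \ref{lem:thick} satisfy
\begin{equation}\label{eq:key}
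p\cdot z_n\le C_1(\ell_n-t_n)\qquad\text{for all large }n .
\end{equation}
Let $Y=p\cdot X$, with exponent $\psi_Y$ and L\'evy measure $\Pi$.

\textbf{Case 1.} $Y$ has bounded variation; this includes $p=0$. Since $Y$ creeps in neither direction, its drift is zero, and $Y_t/t\to0$ in probability. We may thus take $z_n=0$, $t_n=1/n$ and $\ell_n=t_n/2$. This contradicts \eqref{eq:key}.

\textbf{Case 2.} $Y$ has unbounded variation. Let $K$ be as in Lemma \ref{lem:test}. The function $K(r)/r$ is positive and nondecreasing, and $K(r)/r^2$ is nonincreasing. The L\'evy-Khintchine formula therefore gives $|\psi_Y(\pm r)|\le CK(r)$ for $r\ge1$. We claim that
\begin{equation}\label{eq:lower}
\liminf_{z\to0,\ p\cdot z>0}w(z)\,K\Big(\frac1{p\cdot z}\Big)>0 .
\end{equation}
If not, choose $z_n\to0$ with $p\cdot z_n>0$ along which the product tends to $0$. Put $t_n=w(z_n)>0$ and $\ell_n=p\cdot z_n/C_1$. By the properties of $K$ just noted, $t_n\psi_Y(r/\ell_n)\to0$ for every $r\in\R$. This is \eqref{eq:slow}. But then \eqref{eq:key} reads $0\le-C_1t_n$, which is false. So \eqref{eq:lower} holds.

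Since $\nu$ is finite away from the origin, \eqref{eq:lower} and \eqref{eq:wint} give $\int_{(0,1)}K(1/y)^{-1}\Pi(\mathrm dy)<\infty$. By Lemma \ref{lem:test}, $Y$ creeps upward, contrary to the hypothesis. This proves Theorem \ref{thm:point}. \qed

\section{Applications}\label{sec:appl}

\subsection{L\'evy processes}
We say that $X$ \emph{has classical value functions} if the conditions of Theorem \ref{thm:main} hold.

\begin{corollary}\label{cor:levy}
Let $X$ be a L\'evy process on $\R^d$.
\begin{enumerate}
\item If $X$ is symmetric, it has classical value functions if and only if it has no Gaussian part.
\item If $X$ has bounded variation, it has classical value functions if and only if its drift is zero.
\item Let $X$ be $\alpha$-stable, $1\le\alpha<2$, with any drift and with a spectral measure $\pi$ whose support spans $\R^d$. Then $X$ has classical value functions if and only if $\pi$ is not concentrated on a closed hemisphere.
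\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem \ref{thm:vigon} to each projection. A symmetric process that creeps does so in both directions, which gives (1). Part (2) is immediate. In (3), for $\theta\ne0$, the process $\theta\cdot X$ has unbounded variation and L\'evy density $c_\pm|y|^{-1-\alpha}$ on $\pm y>0$, where $c_\pm=\int((\theta\cdot\omega)^\pm)^\alpha\pi(\mathrm d\omega)$. Near $0$, $k(x)$ is of order $c_-x^{2-\alpha}$ if $\alpha>1$ and $c_-x\log(1/x)$ if $\alpha=1$. Hence the integral in Theorem \ref{thm:vigon} is finite exactly when $c_+=0$.
\end{proof}

On the line, the same computation shows that normal inverse Gaussian processes, and two-sided tempered stable processes of index $\alpha\in[1,2)$, have classical value functions. Variance gamma processes with nonzero drift do not.

\begin{remark}
Classical solvability is different from smooth fit. Suppose that $X$ has no Gaussian part and that $F$ is bounded and semiconvex. If $q,q'$ are subgradients of $u+C_0|x|^2$ at the same point, then \eqref{eq:bregman} gives $\int_{|z|\le1}|(q-q')\cdot z|\,\nu(\mathrm dz)<\infty$. So $u\in\C^1$ whenever all nonzero projections have unbounded variation. For a spectrally negative stable process of index $\alpha\in(1,2)$, smooth fit thus holds for all such rewards, although the value function is not always classical.
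\end{remark}

\subsection{Stable-like processes of variable order}
Let $X$ be a conservative Feller process on $\R^d$ such that $\C_c^\infty\subset D(\A)$ and, for $\varphi\in\C_c^\infty$,
\[
\A\varphi(x)=b(x)\cdot\nabla\varphi(x)+\int\big(\varphi(x+z)-\varphi(x)-\nabla\varphi(x)\cdot z\ind_{\{|z|<1\}}\big)\frac{j(x,z)}{|z|^{d+\alpha(x)}}\dd z .
\]
Assume that $b$ and $j$ are continuous and that $j$ lies between two positive constants. Assume also that $\alpha$ takes values in a compact subset of $(0,2)$, with $|\alpha(x)-\alpha(y)|\le C/\log(1/|x-y|)$ for $0<|x-y|\le1/2$.

\begin{corollary}
In this setting, suppose either that $\inf\alpha>1$, or that $b=0$ and $j(x,z)=j(x,-z)$. Then $V$ is classical for all $f\in\C_b$ and $g\in D(\A)$.
\end{corollary}
\begin{proof}
Let $N(x,\mathrm dz)=j(x,z-x)|z-x|^{-d-\alpha(x)}\dd z$. Assumption \ref{ass:basic}(2) holds when $h$ is the sum of a constant and a function in $\C_c^\infty$. It follows for general $h$ by enclosing $h$ between two such functions.

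Let $O$ be a ball of diameter $1/2$. For $x,y,z\in O$ put $l=\max(|x-y|,|y-z|)$. Then $|x-z|\le2l$ and $l^{\alpha(x)}\le e^Cl^{\alpha(y)}$. This gives Assumption \ref{ass:jump}(1) with $q=d+2$. For a smooth cut-off function at scale $r$ we have $|\A\varphi_{x,r}(y)|\le C'r^{-\alpha(y)}$ on $\bar B(x,r)$, while $N(y,\R^d\setminus B(y,8r))\ge r^{-\alpha(y)}/C'$. So Theorem \ref{thm:feller} applies.
\end{proof}

\section{An explicit solution}\label{sec:explicit}

We now solve a one-sided problem that proves the necessity in Theorem \ref{thm:main}. Formula \eqref{eq:explicit} is of a well-known type (see \cite{KM,Su}); we include its short verification.

Let $X$ be a L\'evy process on $\R^d$ and let $Y=\theta\cdot X$ with $\theta\neq0$. Let $\mathsf e$ be an independent exponential time of rate $a$, and put $\overline Y=\sup_{s\le\mathsf e}Y_s$ and $\underline Y=\inf_{s\le\mathsf e}Y_s$. We use the Wiener-Hopf factorization \cite[Chapter 6]{Ky}. It states that $\overline Y$ and $\underline Y$ are infinitely divisible, that the law of $Y_{\mathsf e}$ is the convolution of their laws, and that
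\begin{equation}\label{eq:wh}
\E e^{-\beta\overline Y}=\kappa(a,0)/\kappa(a,\beta)\qquad(\beta\ge0),
\end{equation}
where $\kappa$ is the Laplace exponent of the ascending ladder process. Define
\[
\phi(y):=\arctan y-\E\arctan\overline Y,\qquad H(y):=\E\phi(y+\overline Y).
\]
Then $H(0)=0$ and $H'>0$.

\begin{proposition}\label{prop:explicit}
Suppose that $Y$ creeps upward, and let $f(x)=\phi(\theta\cdot x)$ and $g=0$. Then
\begin{equation}\label{eq:explicit}
V(x)=U(\theta\cdot x),\qquad U(y):=a^{-1}\E H^+(y+\underline Y),
\end{equation}
and $V$ is not classical.
\end{proposition}
\begin{proof}
In this proof $R_a$ is the resolvent of $Y$. By the factorization, $R_a\phi(y)=a^{-1}\E H(y+\underline Y)$. Hence
\[
h(y):=U(y)-R_a\phi(y)=a^{-1}\E H^-(y+\underline Y)=a^{-1}\E\sup_{s\le\mathsf e}H^-(y+Y_s).
\]
For a stopping time $\tau$, the strong Markov property and the lack of memory of $\mathsf e$ give
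\[
\E\big[e^{-a\tau}h(y+Y_\tau)\big]=a^{-1}\E\Big[\sup_{\tau\le s\le\mathsf e}H^-(y+Y_s);\ \tau\le\mathsf e\Big]\le h(y).
\]
Consequently
\[
\E\int_0^\tau e^{-as}\phi(y+Y_s)\dd s=R_a\phi(y)+\E\big[e^{-a\tau}(h-U)(y+Y_\tau)\big]\le U(y).
\]
Equality holds for $\tau=\inf\{s;\,y+Y_s\le0\}$, because $H^-=0$ on $(0,\infty)$ and $U=0$ on $(-\infty,0]$. This proves \eqref{eq:explicit}. Note that $U>0$ on $(0,\infty)$.

Suppose that $V$ is classical. Then $(aV-\A V-f)(x)=\mu(\theta\cdot x)$ for some $\mu\in\C_b(\R)$, and $\mu=0$ on $[0,\infty)$ by \eqref{eq:hjb} and continuity. We have $R_a\mu=h$, that is,
\[
\E\,m(y+\underline Y)=0\quad\text{for all }y,\qquad\text{where }m(y):=\E\mu(y+\overline Y)-H^-(y).
\]
The characteristic function of $\underline Y$ has no zeros. Convolving its law with a Gaussian density and applying Wiener's Tauberian theorem, we conclude that the bounded continuous function $m$ vanishes.

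Since $Y$ creeps upward, $\kappa(a,\beta)\ge\delta\beta$, where $\delta>0$ is the drift of the ladder height process. By \eqref{eq:wh}, $\Pb(\overline Y\le y)\le e\,\E e^{-\overline Y/y}=O(y)$ as $y\downarrow0$. Therefore
\[
H^-(-y)=\E\mu(\overline Y-y)\le\Pb(\overline Y\le y)\,\sup_{[-y,0]}|\mu|=o(y).
\]
This contradicts $H'(0)>0$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:test}}\label{app:test}

Write $K=K_++K_-$ according to the sign of the jumps. The function $K(r)/r^2$ is nonincreasing. The function $K(r)/r$ is nondecreasing, and it tends to infinity because $Y$ has unbounded variation. Considering the cases $r\le1/y$ and $r\ge1/y$ separately, we obtain
\[
\frac{\min(r^2y^2,ry)}{K(r)}\le\frac1{K(1/y)}\qquad(0<y<1).
\]
The left side tends to $0$ as $r\to\infty$. By dominated convergence, $K_+(r)/K(r)\to0$. Thus $K\le CK_-$ on $[1,\infty)$ for some constant $C$.

The function $k$ of Theorem \ref{thm:vigon} satisfies
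\[
k(x)=\int_{(-1,0)}\int_0^x(|z|-y)^+\dd y\,\Pi(\mathrm dz)\ge\tfrac12x^2K_-(1/x)\qquad(0<x\le1).
\]
It is concave with $k(0)=0$, so $x/k(x)$ is nondecreasing. By Fubini's theorem,
\[
\int_0^1\frac{x\,\Pi((x,\infty))}{k(x)}\dd x\le\int_{(0,\infty)}\frac{(y\wedge1)^2}{k(y\wedge1)}\,\Pi(\mathrm dy)\le2C\int_{(0,\infty)}\frac{\Pi(\mathrm dy)}{K(1/(y\wedge1))}<\infty .
\]
Theorem \ref{thm:vigon} now shows that $Y$ creeps upward. \qed

\begin{thebibliography}{99}

\bibitem{AK} L. Alili and A. E. Kyprianou, Some remarks on first passage of L\'evy processes, the American put and pasting principles, \emph{Ann. Appl. Probab.} 15 (2005), 2062--2080.

\bibitem{ACF} H. W. Alt, L. A. Caffarelli and A. Friedman, Variational problems with two phases and their free boundaries, \emph{Trans. Amer. Math. Soc.} 282 (1984), 431--461.

\bibitem{Be} J. Bertoin, Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes, \emph{Stochastic Process. Appl.} 47 (1993), 17--35.

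\bibitem{BKK} K. Bogdan, T. Kumagai and M. Kwa\'snicki, Boundary Harnack inequality for Markov processes with jumps, \emph{Trans. Amer. Math. Soc.} 367 (2015), 477--517.

\bibitem{Ca} L. A. Caffarelli, The obstacle problem revisited, \emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.

\bibitem{CRS} L. Caffarelli, X. Ros-Oton and J. Serra, Obstacle problems for integro-differential operators: regularity of solutions and free boundaries, \emph{Invent. Math.} 208 (2017), 1155--1211.

\bibitem{CSS} L. Caffarelli, S. Salsa and L. Silvestre, Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian, \emph{Invent. Math.} 171 (2008), 425--461.

\bibitem{CS} L. Caffarelli and L. Silvestre, Regularity theory for fully nonlinear integro-differential equations, \emph{Comm. Pure Appl. Math.} 62 (2009), 597--638.

\bibitem{DM} S. Dai and O. Menoukeu-Pamen, Viscosity solution for optimal stopping problems of Feller processes, arXiv:1803.03832.

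\bibitem{DPP} D. Danielli, A. Petrosyan and C. A. Pop, Obstacle problems for nonlocal operators, arXiv:1709.10384.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FR} X. Fern\'andez-Real and X. Ros-Oton, The obstacle problem for the fractional Laplacian with critical drift, arXiv:1610.04200.

\bibitem{FRS} A. Figalli, X. Ros-Oton and J. Serra, Regularity theory for nonlocal obstacle problems with critical and subcritical scaling, arXiv:2306.16008.

\bibitem{KM} H. Kaspi and A. Mandelbaum, L\'evy bandits: multi-armed bandits driven by L\'evy processes, \emph{Ann. Appl. Probab.} 5 (1995), 541--565.

\bibitem{Ky} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{Mi} P. W. Millar, Exit properties of stochastic processes with stationary independent increments, \emph{Trans. Amer. Math. Soc.} 178 (1973), 459--479.

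\bibitem{PaS} J. Palczewski and \L. Stettner, Infinite horizon stopping problems with (nearly) total reward criteria, \emph{Stochastic Process. Appl.} 124 (2014), 3887--3920.

\bibitem{PeS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

\bibitem{RW1} X. Ros-Oton and M. Weidner, Obstacle problems for nonlocal operators with singular kernels, arXiv:2308.01695.

\bibitem{RW2} X. Ros-Oton and M. Weidner, Optimal regularity for nonlocal elliptic equations and free boundary problems, arXiv:2403.07793.

\bibitem{Sa} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Si} L. Silvestre, Regularity of the obstacle problem for a fractional power of the Laplace operator, \emph{Comm. Pure Appl. Math.} 60 (2007), 67--112.

\bibitem{Su} B. A. Surya, An approach for solving perpetual optimal stopping problems driven by L\'evy processes, \emph{Stochastics} 79 (2007), 337--361.

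\bibitem{Vi} V. Vigon, Votre L\'evy rampe-t-il?, \emph{J. London Math. Soc. (2)} 65 (2002), 243--256.

\end{thebibliography}

\end{document}
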